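# The Sample Cost of Inexact Planning in Model-Based Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning estimates a transition model and hands it to a planner, which usually solves it only approximately. Consider discounted zero-sum Markov games with $S$ states, $A$ and $B$ actions, and horizon $H=1/(1-\gamma)$. Zhang, Kakade, Başar and Yang showed that $\tilde O(SABH^3/\epsilon^2)$ reward-agnostic samples give an $\epsilon$-Nash equilibrium, provided that the planner is smooth and that its error $\eta$ is $O(\epsilon/H)$. We show that either proviso can be dropped, but not both.

We ask that the model have $\epsilon$-accurate equilibrium Q-values, and that each of its $\eta$-accurate solutions be $(\eta+\epsilon)$-accurate in the true game. For $\eta\le\epsilon/(32H)$, the empirical model achieves this at the rate above. Once $\eta$ exceeds this threshold by a logarithmic factor, and $\epsilon$ is below an absolute constant, the minimax sample complexity over all reward-agnostic model learners becomes
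$$
\tilde\Theta\Big(\frac{SABH^3}{\epsilon^2}+\frac{S^2ABH^2\eta^2}{(1+\eta)\epsilon^2}\Big).
$$
For a single agent, the tight second term is instead $S^2AH\eta(\eta+\epsilon)/\epsilon^2$. Thus, for $\epsilon\le\eta\le1$, an opponent with only two actions makes inexact planning $H$ times more expensive.

## 1. Introduction

A main attraction of model-based reinforcement learning (RL) is that learning and planning can be designed separately. The model is estimated once, without a reward, and any solver can later be run on it. Since solvers are inexact, one wants a policy that is nearly optimal in the model to be nearly optimal in reality.

Zhang et al. (2023) studied this approach in two-player zero-sum Markov games with a generative model. They proved that $\tilde\Theta(SABH^3/\epsilon^2)$ is the optimal sample size when the reward is revealed after sampling. Their optimal guarantee for policies assumes a *smooth* planner, whose output is Lipschitz in the model's equilibrium Q-values. It also multiplies the planning error $\eta$ by $H$. For a general planner they obtain $H^5$ in place of $H^3$, and they ask whether this can be improved.

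In this paper we ask how many samples a model needs before it can be given to an arbitrary planner with error $\eta$. Such a planner may choose where to make its mistakes, and it can put them where the model understates their cost. We find the price of this freedom up to logarithmic factors.

**Contributions.** First, we prove a lower bound for every reward-agnostic model learner, allowing adaptive sampling and any estimator (Theorem 2). Near $\eta=\epsilon/H$, the sample complexity jumps from linear to quadratic in $S$.

Second, we show that the empirical model matches this bound (Theorem 3). Up to logarithmic factors, the optimal number of samples per state and joint action is $H^3/\epsilon^2$ plus the following amount.

| Planning error $\eta$ | Single agent | Zero-sum game |
|---|---|---|
| at most $\epsilon/(32H)$ | $0$ | $0$ |
| a logarithmic factor above $\epsilon/H$ | $S$ | $S$ |
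| $\epsilon$ | $SH$ | $SH^2$ |
| $1$ | $SH/\epsilon^2$ | $SH^2/\epsilon^2$ |
| $H/64$ | $SH^3/\epsilon^2$ | $SH^3/\epsilon^2$ |

The first row answers the question of Zhang et al. The third and fourth rows separate games from Markov decision processes (MDPs). In the last row the overhead is a full factor $S$, as in reward-free learning, although there is only one reward.

Third, we identify what smoothness is good for. A smooth planner passes its error to the true game with coefficient one, at the original sample size (Theorem 4).

**Related Work.** For MDPs, Azar et al. (2013) obtained the $H^3$ rate through a total-variance argument. Agarwal et al. (2020) used absorbing MDPs to extend it to black-box planners, with an added error $O(H\eta)$. Li et al. (2020) covered all $\epsilon\le H$ by perturbing the reward. Zurek and Chen (2025, 2026) removed the perturbation and then found the sharp logarithmic factor, for planning error at most $H/N$ with $N$ samples per pair. Our analysis for $\eta\le\epsilon/(32H)$ adapts these ideas to games. Our main contribution concerns larger $\eta$.

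The closest work on larger planning errors is the local uniform convergence of Yin et al. (2021) and Yin and Wang (2021) in finite-horizon MDPs. The latter paper obtains an additive planning error when $\eta\le\sqrt{H/S}$. It also shows that evaluating *all* policies costs an extra factor $S$. We know of no earlier sample lower bound that depends on $\eta$.

For games, Cui and Yang (2021) treat the turn-based case by perturbation, and Yan et al. (2024) use pessimistic planning on offline data. Li et al. (2022) obtain $A+B$ dependence in finite horizon by reward-aware sampling. Our hard instances borrow two ingredients from the reward-free lower bound of Jin et al. (2020): a routing tree and nearly uniform transition rows.

## 2. Preliminaries

**Zero-Sum Markov Games.** Fix the state set, the two action sets and $\gamma\in[0,1)$. A game $\mathcal G=(P,r)$ assigns to each triple $z=(s,a,b)$ a next-state distribution $P_z$ and a reward $r(z)\in[0,1]$. The first player maximizes the discounted reward and the second minimizes it. MDPs are the case $B=1$.

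For stationary policies $\mu,\nu$, let $V^{\mu,\nu}$ be the value, and put $V^{\mu,*}=\min_\nu V^{\mu,\nu}$ and $V^{*,\nu}=\max_\mu V^{\mu,\nu}$. The equilibrium value $V^*$ is the unique vector such that each $V^*(s)$ is the value of the matrix game $Q^*(s,\cdot,\cdot)$, where $Q^*=r+\gamma PV^*$ (Shapley, 1953). The value of a matrix game is 1-Lipschitz in the maximum norm, which we denote by $\|\cdot\|$. Define
$$
\operatorname{loss}_{\mathcal G}(\mu)=\|V^*-V^{\mu,*}\|,\qquad \operatorname{loss}_{\mathcal G}(\nu)=\|V^{*,\nu}-V^*\|.
$$
A pair $(\mu,\nu)$ is *$\eta$-accurate* if both losses are at most $\eta$. Such a pair is a $2\eta$-Nash equilibrium.

**Planning Oracle.** An $\eta$-accurate oracle returns an $\eta$-accurate pair of the game it is given. Our $\eta$ is the $\epsilon_{opt}$ of Zhang et al. (2023, §3.3). Following them, we call a deterministic oracle *$C$-smooth* if, for any two input games, its output policies differ at each state by at most $C\|Q_1^*-Q_2^*\|$ in total variation.

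**Reward-Agnostic Model Learners.** A query $z$ to the generative model returns an independent draw from $P_z$. A *model learner* makes at most $n$ queries without seeing the reward, and may be adaptive and randomized. It outputs any transition kernel $\tilde P$ on the same states and actions.

**Definition 1 (Correct Model Learner).** A model learner is $(\epsilon,\eta,\delta)$-correct if, for every game $\mathcal G=(P,r)$, with probability at least $1-\delta$ the game $\tilde{\mathcal G}=(\tilde P,r)$ satisfies:

- (i) $\|\tilde Q^*-Q^*\|\le\epsilon$;
- (ii) every $\eta$-accurate pair of $\tilde{\mathcal G}$ is $(\eta+\epsilon)$-accurate in $\mathcal G$.

These are the two goals of Zhang et al., values and policies, with the planning error entering additively. The *empirical model* $\hat P$ consists of the frequencies of $N$ draws at each triple, so it has $n=SABN$. Hats denote quantities of $\hat{\mathcal G}=(\hat P,r)$.

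## 3. Main Results

The letter $c$ denotes a positive absolute constant that may differ between statements. The cost of planning error is measured by
$$
\Phi=\frac{H^2\eta^2}{(1+\eta)\epsilon^2}\quad\text{if }B\ge2,\qquad\qquad \Phi=\frac{H\eta(\eta+\epsilon)}{\epsilon^2}\quad\text{if }B=1.
$$

### 3.1 Lower Bounds

**Theorem 2 (Lower Bound for All Model Learners).** Let $S\ge12$, $A\ge2$, $\Lambda=\lceil\log_AS\rceil$ and $H\ge8\Lambda$. Let $0<\epsilon\le1/384$ and $0\le\eta\le H/64$. Every $(\epsilon,\eta,1/12)$-correct model learner has $n\ge cSABH^3/\epsilon^2$. If $\eta\ge384\Lambda\epsilon/H$, it also has
$$
n\ \ge\ c\,S^2AB\,\Phi/\Lambda .
$$

The proof is in Appendix A. The first bound has the order found by Zhang et al. We include a short proof of it because their instances use action sets that vary with the state. The second bound is the new one. Note that $\Lambda=O(1)$ whenever $A\ge S^{\Omega(1)}$.

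The gap between games and MDPs arises as follows. In an MDP, mistakes made repeatedly along a cycle add up in the policy's value, so an accurate planner cannot make many of them. In a game, the opponent may prefer to leave the cycle. The mistakes then do not add up, as long as they are too rare to make the opponent stay. A planner can use all of this slack. A small sampling error then reverses the opponent's preference, and he collects the difference for $H$ steps.

### 3.2 Near-Optimality with an Arbitrary Oracle

**Theorem 3 (Arbitrary Oracle).** Let $\epsilon\in(0,H]$, $\eta\in[0,H]$, $\delta\in(0,1)$ and $L=\log(4SABHN/\delta)$. The empirical model is $(\epsilon,\eta,\delta)$-correct if
$$
N\ \ge\ c\Big(\frac{LH^3}{\epsilon^2}+\mathbf 1\Big\{\eta>\frac{\epsilon}{32H}\Big\}\,L^2S\,\Phi\Big).
$$

In particular, every equilibrium of the empirical game attains the $H^3$ rate for all $\epsilon\le H$, with no regularization or perturbation. Under the assumptions of Theorem 2, the two theorems match up to logarithmic factors outside the window $1/32<\eta H/\epsilon<384\Lambda$.

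The theorems also show that the term $O(H\eta)$ of Agarwal et al. (2020) cannot be improved. Take $A\ge S$ and $\eta=384\epsilon/H$, and suppose $LH^3/\epsilon^2\ll N\ll S$. Then (i) holds with high probability, but on some instance an $\eta$-accurate oracle has true loss above $H\eta/384$ with probability at least $1/10$ (Remark 13).

### 3.3 Near-Optimality with a Smooth Oracle

**Theorem 4 (Smooth Oracle).** Let $\epsilon\in(0,H]$, and let $(\hat\mu,\hat\nu)$ be the output of a $C$-smooth oracle on $\hat{\mathcal G}$. If $N\ge cH^3\epsilon^{-2}\log(4(C+1)SABHN/\delta)$, then with probability at least $1-\delta$,
$$
\operatorname{loss}_{\mathcal G}(\hat\mu)\le\operatorname{loss}_{\hat{\mathcal G}}(\hat\mu)+\epsilon,\qquad \operatorname{loss}_{\mathcal G}(\hat\nu)\le\operatorname{loss}_{\hat{\mathcal G}}(\hat\nu)+\epsilon .
$$

This replaces the loss $\epsilon+4H\eta$ of Zhang et al. by $\epsilon+\eta$.

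## 4. Proofs

**Notation.** We write $\lesssim$ for inequality up to an absolute constant, and put $\iota=L/N$. For a function $f$ on states and a triple $z=(s,a,b)$, let
$$
\nabla f(s')=f(s')-f(s),\qquad e_f(z)=|(\hat P_z-P_z)f|=|(\hat P_z-P_z)\nabla f| .
$$
Given the samples, a policy pair and an initial state $s_0$, let $z_t=(s_t,a_t,b_t)$ be the trajectory in the *true* game. Write $\langle h\rangle=\mathbb E\sum_{t\ge0}\gamma^th(z_t)$. Then $\langle1\rangle=H$ and $\langle\sqrt h\rangle\le\sqrt{H\langle h\rangle}$. Finally, $\psi_\alpha(x)=\operatorname{sign}(x)\max(|x|-\alpha,0)$ is soft thresholding.

**Proof Roadmap.**

1. We bound the variation of a value function while it lies in a short interval (§4.1). This local form of the total-variance bound gives the factor $1/(1+\eta)$ in $\Phi$.
2. We prove concentration for the thresholded increments of $\hat V^*$ (§4.2).
3. We split the increments of a near-optimal value function into those thresholded increments and a remainder of size at most $2\eta$. Only the remainder costs a factor $S$ (§4.3).
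4. For a smooth oracle no remainder is needed (§4.4).

### 4.1 A Local Variance Bound

The following lemma is a discrete version of the bound on local time given by Tanaka's formula.

**Lemma 5.** Let $f$ take values in $[0,M]$. Suppose that $\mathbb E_{a\sim\mu(s),b\sim\nu(s)}\hat P_zf\ge f(s)-M/H$ for all $s$. Then for every interval $I$ of length $\alpha>0$,
$$
\Big\langle\mathbf 1\{f(s)\in I\}\,P_z\big[|\nabla f|\min(|\nabla f|,\alpha)\big]\Big\rangle\le6\alpha\,(2M+\langle e_f\rangle).
$$
In particular, $\langle P_z(\nabla f)^2\rangle\le6M(2M+\langle e_f\rangle)$.

*Proof.* Widen $I$ by $\alpha$ on each side. Let $\varphi'$ rise linearly from 0 to 1 across the widened interval and be constant on either side of it. Set $\varphi(0)=0$. Then $\varphi$ is convex, and $0\le\varphi\le M$ on $[0,M]$.

The quantity $\mathcal D(x,y)=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)$ is nonnegative. For $x\in I$ and $d=|y-x|$,
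$$
\mathcal D(x,y)\ge\frac1{3\alpha}\int_0^d\min(v,\alpha)\,dv\ge\frac{d\min(d,\alpha)}{6\alpha}.
$$
Put $f_t=f(s_t)$. By assumption, $\mathbb E[f_{t+1}-f_t\mid s_t]\ge-M/H-\mathbb E[e_f(z_t)\mid s_t]$. Since $0\le\varphi'\le1$,
$$
\mathbb E\sum_t\gamma^t\mathcal D(f_t,f_{t+1})\le\mathbb E\sum_t\gamma^t\big(\varphi(f_{t+1})-\varphi(f_t)\big)+M+\langle e_f\rangle .
$$
The sum on the right equals $-\varphi(f_0)+(1-\gamma)\sum_t\gamma^t\varphi(f_{t+1})$, which is at most $M$. This proves the first claim. For the second, take $I=[0,M]$. ∎

### 4.2 Concentration for Data-Dependent Functions

We use the leave-one-out idea of Agarwal et al. (2020), applied to a single row as in Li et al. (2020).

**Lemma 6.** Fix $z$, and let $g\in[-H,H]^S$ be a function of the samples. Suppose that, once the samples at all other triples are fixed, the possible values of $g$ split into at most $J$ sets of diameter at most $4H/N$. Then with probability at least $1-\delta'$,
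$$
|(\hat P_z-P_z)g|\lesssim\sqrt{\iota'P_zg^2}+H\iota',\qquad\text{where }\iota'=\log(2J/\delta')/N .
$$

*Proof.* Condition on the other samples and choose one representative from each set. Bernstein's inequality and a union bound give the claim for all representatives. Passing from a representative to $g$ changes the left side by at most $8H/N$, and changes $\sqrt{P_zg^2}$ by at most $4H/N$. The term $H\iota'$ absorbs both changes. ∎

Consider two games that differ only in the transition row at $z$. At every other triple, their equilibrium Q-values differ by at most $\gamma\|Q_1^*-Q_2^*\|$. Hence
$$
\|V_1^*-V_2^*\|\le\|Q_1^*-Q_2^*\|=|Q_1^*(z)-Q_2^*(z)|.\tag{1}
$$

**Lemma 7.** With probability at least $1-\delta$, the following hold for all $z$, all $s'$ and both $\alpha\in\{0,\eta\}$, where $g=\psi_\alpha(\nabla\hat V^*)$:
$$
|(\hat P_z-P_z)g|\lesssim\sqrt{\iota P_zg^2}+H\iota,\tag{2}
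$$
$$
|\hat P_z(s')-P_z(s')|\lesssim\sqrt{\iota P_z(s')}+\iota .\tag{3}
$$

*Proof.* Divide $[0,H]$ into $N$ intervals of length $H/N$. Group the outcomes at $z$ by the interval containing $\hat Q^*(z)$. By (1), and because $\psi_\alpha$ is 1-Lipschitz, $g$ varies by at most $2H/N$ within a group. Lemma 6 then gives (2), and Bernstein's inequality gives (3). Take a union bound. ∎

### 4.3 Proof of Theorem 3

We work on the event of Lemma 7. Here $c$ is the constant of Theorem 3, and the constants hidden in $\lesssim$ do not depend on it.

**Lemma 8.** Let $\alpha\in\{0,\eta\}$ and $\operatorname{loss}_{\hat{\mathcal G}}(\mu)\le\alpha$. If $c$ is large enough, then $\hat V^{\mu,*}\le V^{\mu,*}+\epsilon/2$.

*Proof.* Let $U=\hat V^*$ and $W=\hat V^{\mu,*}$, so that $0\le U-W\le\alpha$. Let $\nu$ be a best response to $\mu$ in the true game, fix $s_0$, and put $X=\langle e_W\rangle$.

The Bellman equation for $W$ gives $W(s)\le\mathbb E_{a,b}[r(z)+\gamma\hat P_zW]$. Summing along the true trajectory yields
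$$
W(s_0)-V^{\mu,*}(s_0)\le X.\tag{4}
$$
The same Bellman inequality lets us apply Lemma 5 to $W$ with $M=H$. Therefore
$$
\langle P_z(\nabla W)^2\rangle\lesssim H(H+X).\tag{5}
$$
It remains to show that $X\le\epsilon/2$.

Write $\nabla W=g+R$, where $g=\psi_\alpha(\nabla U)$. Since $|\nabla W-\nabla U|\le\alpha$, the value of $g$ lies between $0$ and $\nabla W$ at every state. It follows that
$$
|g|\le|\nabla W|,\qquad|R|\le\min(|\nabla W|,2\alpha).
$$
Let $Y=\langle|(\hat P_z-P_z)R|\rangle$. By (2) and (5), $X-Y\lesssim\sqrt{H^2\iota(H+X)}+H^2\iota$. The AM–GM inequality now gives
$$
X\le2Y+O(\xi),\qquad\text{where }\xi=\sqrt{H^3\iota}+H^2\iota\lesssim\epsilon/\sqrt c .\tag{6}
$$
The last step uses $\epsilon\le H$. Also, by (3),
$$
Y\lesssim\sqrt\iota\,\Big\langle\sum_{s'}\sqrt{P_z(s')}\min(|\nabla W(s')|,\alpha)\Big\rangle+HS\alpha\iota .\tag{7}
$$

*Case 1: $\alpha\le\epsilon/(32H)$.* Since $|R|\le2\alpha$, we have $Y\le4H\alpha\le\epsilon/8$, and (6) suffices. In the remaining cases, $\alpha=\eta>\epsilon/(32H)$.

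*Case 2: $B\ge2$ and $\eta\le1$.* The condition on $N$ gives $S\iota\le2\epsilon^2/(cH^2\eta^2)\le1$. By (7),
$$
Y\lesssim H\eta(\sqrt{S\iota}+S\iota)\lesssim\epsilon/\sqrt c .
$$

*Case 3: $B\ge2$ and $\eta>1$.* Give each state the level $k(s)=\lfloor W(s)/\eta\rfloor$. There are at most $H+1$ levels. If $k(s)=j$, then $|\nabla W(s')|\ge(|j-k(s')|-1)\eta$, so
$$
\min\Big(1,\frac{\eta}{|\nabla W(s')|}\Big)\le\frac3{1+|j-k(s')|}.
$$
Let $S_j$ be the sum of the right side over $s'$. Summing the harmonic series gives $\sum_jS_j\lesssim SL$.

Put $v(z)=P_z[|\nabla W|\min(|\nabla W|,\eta)]$. By Cauchy–Schwarz, the inner sum in (7) is at most $\sqrt{S_jv(z)}$ when $k(s)=j$. Let $\mathbf 1_j$ be the indicator of $k(s)=j$. Lemma 5 gives $\langle\mathbf 1_jv\rangle\lesssim\eta(H+X)$ for each $j$. Since $\sum_j\langle\mathbf 1_j\rangle=H$, two more applications of Cauchy–Schwarz bound the bracket in (7) by
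$$
\sum_j\sqrt{S_j\langle\mathbf 1_j\rangle\langle\mathbf 1_jv\rangle}\lesssim\sqrt{SLH\eta(H+X)} .
$$
Let $\zeta=SLH\eta\iota$. The condition on $N$ gives $\zeta\le2\epsilon^2/(cH)$. By (6) and (7), $X\lesssim\xi+\sqrt{\zeta(H+X)}+\zeta$. Hence $X\lesssim\xi+\sqrt{H\zeta}+\zeta\lesssim\epsilon/\sqrt c$.

*Case 4: $B=1$.* Put $\Delta=U-W$. With no opponent, $W(s)=\mathbb E_a[r+\gamma\hat P_zW]$ and $U(s)\ge\mathbb E_a[r+\gamma\hat P_zU]$. Thus
$$
\Delta(s)\ge\gamma\,\mathbb E_a\hat P_z\Delta\ge\mathbb E_a\hat P_z\Delta-\eta/H .
$$
This is the step that fails in games. Lemma 5, applied to $\eta-\Delta$ with $M=\eta$, gives $\langle P_z(\nabla\Delta)^2\rangle\lesssim\eta(\eta+\langle e_\Delta\rangle)$. By (3) and Cauchy–Schwarz,
$$
\langle e_\Delta\rangle\lesssim\sqrt{HS\iota\,\eta(\eta+\langle e_\Delta\rangle)}+HS\eta\iota .
$$
Since $HS\iota\le\epsilon^2/(c\eta(\eta+\epsilon))$, we get $\langle e_\Delta\rangle\lesssim\eta(\sqrt{HS\iota}+HS\iota)\lesssim\epsilon/\sqrt c$.

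Combining these bounds with (5) gives $\langle P_z(\nabla U)^2\rangle\lesssim H(H+X)$. Now use $e_W\le e_U+e_\Delta$ and (2) with threshold 0:
$$
X\lesssim\sqrt{H^2\iota(H+X)}+H^2\iota+\epsilon/\sqrt c .
$$
So $X\lesssim\epsilon/\sqrt c$ in this case too. ∎

Exchanging the players and replacing $r$ by $1-r$ preserves (2) and (3), because $\psi_\alpha$ is odd. Hence $\operatorname{loss}_{\hat{\mathcal G}}(\nu)\le\eta$ implies $V^{*,\nu}\le\hat V^{*,\nu}+\epsilon/2$. When $B=1$, the only $\nu$ has loss 0, so Case 1 covers it.

Apply both statements to an exact equilibrium of $\hat{\mathcal G}$. Since $V^{\mu,*}\le V^*\le V^{*,\nu}$, we obtain $\|\hat V^*-V^*\|\le\epsilon/2$. Requirement (i) follows from this bound, from (2), and from
$$
\hat Q^*-Q^*=\gamma(\hat P-P)\hat V^*+\gamma P(\hat V^*-V^*).
$$
For (ii), any $\mu$ with empirical loss at most $\eta$ satisfies
$$
V^*-V^{\mu,*}=(V^*-\hat V^*)+(\hat V^*-\hat V^{\mu,*})+(\hat V^{\mu,*}-V^{\mu,*})\le\epsilon/2+\eta+\epsilon/2 .
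$$
The bound for $\nu$ is symmetric. ∎

### 4.4 Proof of Theorem 4

Replace $L$ by $L+\log(C+1)$. Fix $z$, and consider two data sets that differ only at $z$. For $i=1,2$, let $\hat\mu_i$ be the oracle's output. Let $W_i$ and $Q_i$ be its value and Q-value against a best response in the $i$-th empirical game. Let $d$ be the largest total variation distance between $\hat\mu_1(s)$ and $\hat\mu_2(s)$. The Bellman equations give
$$
\|W_1-W_2\|\le\|Q_1-Q_2\|+Hd\le\max\big\{|Q_1(z)-Q_2(z)|,\ \gamma\|W_1-W_2\|\big\}+Hd .
$$
By smoothness and (1),
$$
\|W_1-W_2\|\le|Q_1(z)-Q_2(z)|+CH^2|\hat Q_1^*(z)-\hat Q_2^*(z)| .
$$
Group the outcomes at $z$ by the two numbers $\hat Q^{\hat\mu,*}(z)$ and $\hat Q^*(z)$, using intervals of length $H/N$ and $1/(CHN)$ respectively. Lemma 6 then applies to $g=\nabla\hat V^{\hat\mu,*}$ with $J=N\lceil CH^2N\rceil$. After a union bound, (2) holds for this $g$ at every $z$.

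Inequalities (4) and (5) hold for every policy, so (6) now holds with $Y=0$. Thus $\hat V^{\hat\mu,*}\le V^{\hat\mu,*}+\epsilon/2$. Theorem 3, with $\eta=0$ and accuracy $\epsilon/2$, gives $\|\hat V^*-V^*\|\le\epsilon/2$. Adding the two bounds proves the claim for $\hat\mu$, and the argument for $\hat\nu$ is symmetric. Each of the three events is allowed failure probability $\delta/3$. ∎

## 5. Concluding Remarks

We have determined, up to logarithmic factors, how the sample complexity of reward-agnostic model learning depends on the planning error. A planner that is smooth, or accurate to a small multiple of $\epsilon/H$, can be used at the optimal rate. To tolerate every planner of lower accuracy, a learner needs a number of samples quadratic in $S$. This extra cost is up to $H$ times larger in games than in MDPs.

Three questions remain. Our lower bound assumes $\epsilon\le1/384$, and we do not know whether some estimator beats the empirical model when $\epsilon\gg1$. The proof uses requirement (i) to control an arbitrary model, and it would be useful to know whether (ii) alone forces the same bound. Finally, our bad planner is designed for the purpose, and it is open whether common inexact solvers behave in the same way.

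## Appendix A. Lower Bounds

We assume the conditions of Theorem 2 throughout. The planner will draw a second game that explains the learned model as well as the true game does. It will then make the mistakes that are cheapest in that second game.

### A.1 Construction of the Hard Case

Let $K=\lfloor S/6\rfloor$ and $D=\lceil\log_AK\rceil\le\Lambda$. The construction has parameters
$$
m\in\{1,K\},\qquad q\in(0,1],\qquad\tau\in[1,H/8],\qquad\rho\in(0,1/\tau].
$$

**States.** Take a tree with root $o$ and at most $A$ children per node, whose leaves $x_1,\dots,x_K$ all have depth $D$. We call the leaves *hubs*. The tree needs at most $\sum_{i=1}^D\lceil K/A^i\rceil\le2K$ internal nodes. Add $2m$ *decision states* $y_{i,\sigma}$, for $i\le m$ and $\sigma=\pm1$. The remaining states, of which there is at least one, are absorbing *sinks*.

**Transition Models.** The unknown parameter $\theta$ assigns a vector $\theta_z\in\{\pm1\}^m$ to each of the $KAB$ hub triples $z$. The kernel $P^\theta$ is as follows.

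- At an internal node, the action $a$ selects a child, and every child can be selected. There is one exception: if $B\ge2$, the action $b=2$ at the root, called *stop*, leads to a sink.
- A hub triple $z$ stays at its hub with probability $1-q$. It moves to $y_{i,\sigma}$ with probability $q(1+\rho\sigma\theta_{z,i})/(2m)$.
- A decision state moves to $o$ with probability $q'$ and otherwise stays. Here $q'\in(0,1]$ is defined by $\tau=1/(1-\gamma+\gamma q')$.

Define
$$
\beta_x=\frac{\gamma q}{1-\gamma+\gamma q},\quad\beta_y=\gamma q'\tau=1-\frac\tau H,\quad\beta=\gamma^D\beta_x\beta_y,\quad\Gamma=\frac\beta{1-\beta},\quad w=\frac{\gamma^D\beta_x\tau}{1-\beta}.
$$
Thus $\beta$ is the expected discount over one cycle from $o$ back to $o$. We have $\beta_yw=\Gamma\tau$. Also $w\le H$, because $1-\beta\ge\tau/H$. Let $\bar p=(1-\rho)/2$ if $B\ge2$, and $\bar p=0$ if $B=1$.

**Reward Functions.** Fix a hub triple $j=(x_k,a^*,b^*)$. The reward $r$ equals $1/2$, with the following exceptions.

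- At every hub, $r=0$ if $a\ne a^*$, and $r=1$ if $a=a^*$ and $b\ne b^*$.
- At every decision state, $r=3/8$ if $a\ne1$. We call such an action a *mistake*.
- At sinks and under the stop action, $r=1/2-w\bar p/(8H)$.

**Policies.** For $\omega\in\{\pm1\}^m$, the deterministic policy $\mu_\omega$ follows the path from $o$ to $x_k$ and plays $a^*$ at every hub. It plays action 2 at the states $y_{i,-\omega_i}$, and action 1 everywhere else.

Let $d$ denote Hamming distance divided by $m$. On leaving a hub through the triple $z$, the probability of reaching a state where $\mu_\omega$ makes a mistake is
$$
p_z=\frac{1-\rho}2+\rho\,d(\omega,\theta_z).\tag{8}
$$
For $\mu=\mu_\omega$ we also use the *test reward* $r^\mu(s,a,b)=r(s,a,b)\mathbf 1\{a=\mu(s)\}$.

### A.2 Values in the True Game and in the Model

**Lemma 9.** Let $\mu=\mu_\omega$ and $p=p_j$.

(a) In the game $(P^\theta,r)$,
$$
V^{\mu,*}(x_k)=\frac H2-\frac{\beta_x\tau(1+\Gamma)p}8,\qquad\operatorname{loss}(\mu)=\frac\tau8\big(1+\Gamma(p-\bar p)\big).
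$$

(b) The equilibrium value of $(P^\theta,r^\mu)$ is the vector $V^{\mu,*}$ from (a). Its Q-values satisfy $Q^*(s,\mu(s),b)\ge Q^*(s,a,b)+1/4$ for all $s$, $b$ and $a\ne\mu(s)$.

*Proof.* We claim that $V^{\mu,*}$ equals $V=H/2-u/8$, where
$$
u(o)=wp,\qquad u(\text{sink})=w\bar p,
$$
$$
u(y)=\tau\mathbf 1\{\mu\text{ makes a mistake at }y\}+\Gamma\tau p,\qquad u(x_l)=\beta_x\tau\big(p_{(x_l,a^*,b^*)}+\Gamma p\big).
$$
At any other internal node, $u$ is $\gamma$ times its value at the child chosen by $\mu$.

Use $\beta_yw=\Gamma\tau$ and $1+\Gamma=1/(1-\beta)$. Substitution then shows that $V$ solves the evaluation equations for $\mu$ against an opponent who plays $b^*$ at hubs and never stops. Stopping gives $u=w\bar p\le wp$, so it does not help the minimizer.

By (8), all the $p_z$ lie in an interval of length $\rho$. Changing $(a,b)$ at a hub therefore changes $P^\theta_zV$ by at most $\rho\tau/8\le1/8$. The same bound holds for changing $a$ at an internal node, since its children have equal depth. At the other states, $a$ does not affect the transition.

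At a hub, any $b\ne b^*$ raises the reward by $1/2$, so $b^*$ is the minimizer's best action. This proves the claim. Moreover, $r(s,\mu(s),b)\ge3/8$ everywhere. So in $r^\mu+\gamma P^\theta V$, the row $\mu(s)$ exceeds every other row by at least $3/8-1/8$. Hence $V$ solves the equilibrium equation for $r^\mu$, which proves (b).

Next, the equilibrium value for $r$ is $H/2-u^*/8$, where
$$
u^*(o)=u^*(\text{sink})=w\bar p,\qquad u^*(y)=\Gamma\tau\bar p,\qquad u^*(x_l)=\beta_x\Gamma\tau\bar p,
$$
and $u^*$ at any other internal node is $\gamma$ times the common value at its children. To verify this, note that only the stop action affects the continuation value. Action 1 is therefore optimal at decision states, and $(a^*,b^*)$ is a saddle point at hubs. At the root, stopping gives $w\bar p$ and continuing gives $\beta w\bar p\le w\bar p$. When $B=1$ there is no stop action and $u^*=0$.

At a state where $\mu$ makes a mistake, $u-u^*=\tau(1+\Gamma(p-\bar p))$. The formulas show that the difference is no larger elsewhere. In particular, at the root it is $w(p-\bar p)\le\tau(1+\Gamma)(p-\bar p)$. This proves (a). ∎

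The next lemma assumes nothing about the structure of $\tilde P$.

**Lemma 10.** Let $\mu=\mu_\omega$. Suppose $\tilde P$ satisfies (i) relative to $P^\theta$ for both $r$ and $r^\mu$. Then
$$
\operatorname{loss}_{(\tilde P,r)}(\mu)\le\operatorname{loss}_{(P^\theta,r)}(\mu)+2\epsilon .
$$

*Proof.* Since $2\epsilon<1/4$, Lemma 9(b) shows that the row $\mu(s)$ is also dominant in the equilibrium Q-values of $(\tilde P,r^\mu)$. The value of that game is therefore the value of $\mu$ against a best response. This equals $\tilde V^{\mu,*}$ for the reward $r$, because $r$ and $r^\mu$ agree on the actions of $\mu$.

Thus (i) for $r^\mu$ gives $\tilde V^{\mu,*}\ge V^{\mu,*}-\epsilon$, while (i) for $r$ gives $\tilde V^*\le V^*+\epsilon$. ∎

### A.3 A Second Plausible Game

Draw $\theta$ uniformly and run the learner on $P^\theta$ to obtain $\tilde P$. Then draw $\theta'$ independently from the conditional law of $\theta$ given $\tilde P$.

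The pairs $(\theta,\tilde P)$ and $(\theta',\tilde P)$ have the same law. So the learner's guarantee also holds relative to $P^{\theta'}$, for any reward that is a function of $\theta'$.

**Lemma 11.** Suppose that
$$
n\le\frac{KABm}{200\,q\rho^2}.\tag{9}
$$
Then some fixed hub triple $j$ satisfies $\mathbb P\big(d(\theta_j,\theta_j')>1/4\big)\ge4/15$.

*Proof.* Let $n_j$ be the number of queries at $j$. Choose $j$ with $\mathbb En_j\le n/(KAB)$.

Compare $P^\theta$ with the kernel in which $\theta_j$ is replaced by the zero vector. A query at $j$ contributes Kullback–Leibler divergence $q\operatorname{kl}(\frac{1+\rho}2,\frac12)\le q\rho^2$, and other queries contribute nothing. Write $\mathcal T$ for the learner's transcript. Data processing, independence of the rows of $\theta$, and the chain rule give
$$
I(\theta_j;\theta_j')\le I(\theta_j;\mathcal T\mid\theta_{-j})\le q\rho^2\,\mathbb En_j\le m/200 .
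$$
The coordinates of $\theta_j$ are independent, so the quantities $I_i=I(\theta_{j,i};\theta'_{j,i})$ sum to at most $m/200$. By Pinsker's inequality, $\mathbb P(\theta_{j,i}=\theta'_{j,i})\le1/2+\sqrt{I_i/2}$.

By concavity, the expected fraction of agreeing coordinates is at most $11/20$. By Markov's inequality, that fraction reaches $3/4$ with probability at most $11/15$. ∎

The learner does not see the reward, so we may build the rewards of §A.1 from this $j$.

**Lemma 12.** Let $\tau=\max(1,8\eta)$, and suppose that
$$
\Gamma\Big(\frac{1-\rho}2-\bar p\Big)\le2,\qquad\eta\Gamma\rho\ge48\epsilon .\tag{10}
$$
Then no learner satisfying (9) is $(\epsilon,\eta,1/12)$-correct.

*Proof.* Suppose that such a learner is correct, and let $\mu=\mu_{\theta'_j}$. By Lemma 9, the loss of $\mu$ in $(P^{\theta'},r)$ is the nonrandom number
$$
\ell=\frac\tau8\Big(1+\Gamma\Big(\frac{1-\rho}2-\bar p\Big)\Big)\in\Big[\frac\tau8,\frac{3\tau}8\Big].
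$$
Put $\kappa=\eta/(\ell+2\epsilon)$. Since $\eta\le\tau/8$, we have $\kappa\le1$. Since $\ell+2\epsilon\le\tau/2$, we have $\kappa\tau\ge2\eta$. The reward $\kappa r$ is admissible, and scaling the reward by $\kappa$ scales all losses by $\kappa$ under any kernel.

With probability at least $4/15-2/12=1/10$, the following both hold:

- $d(\theta_j,\theta'_j)>1/4$;
- $\tilde P$ satisfies (i) relative to $P^{\theta'}$ for $r$ and for $r^\mu$.

On this event, Lemma 10 shows that the loss of $\mu$ in $(\tilde P,\kappa r)$ is at most $\kappa(\ell+2\epsilon)=\eta$. Together with an exactly optimal policy of the minimizer in that game, $\mu$ forms an $\eta$-accurate pair. In the true game $(P^\theta,\kappa r)$, however, Lemma 9 and (8) show that its loss is
$$
\kappa\Big(\ell+\frac{\tau\Gamma\rho\,d(\theta_j,\theta'_j)}8\Big)>\eta-2\epsilon+\frac{\eta\Gamma\rho}{16}\ge\eta+\epsilon .
$$
So for some fixed $\theta$, requirement (ii) fails with probability at least $1/10>1/12$. ∎

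**Remark 13.** The bad policy can be found without knowing the true game. An oracle can draw $\theta'$ from $\tilde P$ and test whether $\mu_{\theta'_j}$ has loss at most $\eta$ in the model. It returns the pair above if so, and an exact equilibrium otherwise. This oracle is always $\eta$-accurate, and its failure probability of at least $1/10$ uses only requirement (i).

### A.4 Proof of Theorem 2

**The first bound.** Take $m=1$, $q=4/H$, $\tau=H/8$ and $\rho=256\epsilon/H$. Then $\rho\tau=32\epsilon\le1$ and $\beta_x\ge1-1/(qH)=3/4$. Use the test reward of $\mu_\omega$ with $\omega=1$.

By Lemma 9, the equilibrium values at $x_k$ for $\theta_j=1$ and for $\theta_j=-1$ differ by at least $\beta_x\rho\tau/8\ge3\epsilon$. If (9) held, then with probability at least $1/10$ we would have $\theta_j\ne\theta'_j$ while (i) holds for both kernels. This is impossible. Hence $n>KAB/(200q\rho^2)\ge cSABH^3/\epsilon^2$.

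**The second bound.** Take $m=K$ and $\tau=\max(1,8\eta)\le H/8$. Set
$$
q=\begin{cases}\dfrac1{D+\tau},&B\ge2,\\[2ex]\max\Big\{\dfrac4H,\dfrac{192\epsilon}{\eta H}\Big\},&B=1,\end{cases}\qquad\qquad\rho=\frac{192\epsilon}{q\eta H}.
$$
We check in each case that $D+\tau\le1/q\le H/4$, that $\rho\tau\le1$, and that the first condition of (10) holds. Recall that $D\le\Lambda\le H/8$ and $\eta\ge384\Lambda\epsilon/H$.

- *$B\ge2$.* The range of $q$ is immediate. The first condition of (10) holds because $\bar p=(1-\rho)/2$. If $\tau=1$, then $\rho\le384\Lambda\epsilon/(\eta H)\le1$. If $\tau=8\eta$, then $\rho\tau=1536\epsilon/(qH)\le384\epsilon\le1$.
- *$B=1$ and $\eta\le48\epsilon$.* Here $\tau=1$ and $\rho=1$, so the left side of the first condition of (10) is zero. Also $1/q=\eta H/(192\epsilon)\in[2\Lambda,H/4]$.
- *$B=1$ and $\eta>48\epsilon$.* Here $1/q=H/4$ and $\rho=48\epsilon/\eta$, so $\rho\tau\le\max(\rho,384\epsilon)\le1$. The first condition of (10) holds because $\Gamma\le\beta_x/(1-\beta_x)=\gamma qH\le4$.

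In every case,
$$
1-\beta\le(1-\gamma^D)+(1-\beta_x)+(1-\beta_y)\le\frac{D+1/q+\tau}H\le\frac2{qH}\le\frac12 .
$$
Therefore $\Gamma\ge qH/4$ and $\eta\Gamma\rho\ge48\epsilon$, which is the second condition of (10). By Lemma 12, every correct learner has
$$
n>\frac{K^2AB}{200\,q\rho^2}=\frac{K^2AB}{200\cdot192^2}\cdot\frac{q\,\eta^2H^2}{\epsilon^2}.
$$
If $B\ge2$, then $q\ge1/(8\Lambda(1+\eta))$. If $B=1$, then $q\ge(\eta+\epsilon)/(\eta H)$. Since $K\ge S/12$, both cases give $n\ge cS^2AB\,\Phi/\Lambda$. ∎
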